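# Sequential Coding of Markov Sources beyond the Critical Distortion: When No Finite Delay Matches Joint Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Chen and Khisti recently showed that, at sufficiently small distortion, a delay of $K$ frames lets a sequential code match joint coding on a positive Markov source of order $K$. They ask how far this region can be enlarged. We answer the question for every positive stationary binary Markov source, under any distortion measure, and for sources with a transitive letter symmetry on any finite alphabet, under Hamming distortion. The least delay attaining the joint-coding rate is exactly $K$ where the Shannon lower bound is tight. At every other nontrivial distortion, each finite delay loses a positive rate per frame. For the binary symmetric Markov source, the required delay therefore jumps from one to infinity at Gray's critical distortion. The proof needs no formula for the rate-distortion function, and none is known above that point. Two constructions mark the limits of the result. A binary chain with one forbidden transition admits no optimal finite delay at any nontrivial distortion. On larger alphabets, every integer $m\ge2$ is the least optimal delay of some positive first-order chain.

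## 1 Introduction

A sequential code with delay $k$ must reconstruct frame $\ell$ from frames $1,\dots,\ell+k$, whereas a joint code sees the whole sequence. Ma and Ishwar (2011) found that this restriction can be free. For Gauss-Markov sources of order $K$, delay $K$ attains the joint-coding rate wherever the Shannon lower bound is tight. Cai, Chen and Khisti (2026) proved a small-distortion counterpart for positive finite-alphabet Markov sources, using an architecture called Graph Factored Sequential Coding (GFSC).

Their region shrinks exponentially with the number of frames, and they leave open how far other auxiliary variables could extend it. One might expect a longer delay to buy a larger region, since for a fixed number of frames a long enough delay is optimal at every distortion. Testing this for long sequences appears difficult. Once the Shannon lower bound fails, the optimal test channel is unknown even for the binary symmetric Markov source.

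We show that for binary sources extra delay does not enlarge the region at all. The key is a descent argument. Suppose an optimal reconstruction process has finite delay and never produces some word. The forbidden word gives linear equations that force the delay to be one frame shorter. Repeating this leads to a contradiction, so every word occurs, and this in turn forces the Shannon lower bound to be tight.

Our contributions are the following.

1. We determine the least optimal delay of positive binary and symmetric Markov sources at every nontrivial distortion. It is either the Markov order or infinity.
2. We show that the positivity hypothesis of Cai, Chen and Khisti cannot be removed. One forbidden transition can empty the optimality region for all finite delays.
3. We construct positive first-order sources whose least optimal delay is any prescribed integer $m\ge2$. The dichotomy therefore does not follow from positivity and the Markov property alone.

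## 2 Preliminaries

### 2.1 Joint coding

Let $X=(X_i)_{i\in\mathbb Z}$ be a stationary Markov source on a finite alphabet $\mathcal X$, with law $p$ and entropy rate $h$. Its *order* $K$ is the smallest valid Markov order. It is *positive* if every finite word has positive probability. Reconstructions $Y_i$ take values in $\mathcal X$, and $d(x,x)=0<d(x,y)<\infty$ for $x\ne y$. Put $D_{\max}=\min_y\mathbb E\,d(X_0,y)$. Logarithms are natural.

The joint-coding rate per frame is
$$R(D)=\lim_{L\to\infty}\frac1L\min I(X_1^L;Y_1^L),$$
where the minimum is over channels with average distortion at most $D$. Imposing the constraint on each frame gives the same limit: apply a block channel at a random offset and copy the incomplete end blocks.

Let $R^{(1)}$ be the rate-distortion function of $X_0$. The Shannon lower bound is
$$R(D)\ge R^{\mathrm{SLB}}(D):=h-H(X_0)+R^{(1)}(D).$$

**Theorem 2.1 (Critical distortion; Gray, 1970).** For the binary symmetric Markov source with flip probability $0<\alpha<1/2$ and Hamming distortion, $R(D)=R^{\mathrm{SLB}}(D)$ whenever
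$$D\le D_c:=\tfrac12\Big(1-\sqrt{1-\alpha^2/(1-\alpha)^2}\Big).$$

### 2.2 Delayed sequential coding

**Definition 2.2 (Least optimal delay).** A channel has *delay $k$* if $Y_1^\ell\to X_1^{\min\{\ell+k,L\}}\to X_1^L$ for all $\ell$. Let $R_{k,L}(D)$ be the minimum of $I(X_1^L;Y_1^L)$ over such channels with $\mathbb E\,d(X_\ell,Y_\ell)\le D$ for all $\ell$. Define
$$R_k(D)=\liminf_{L\to\infty}\frac{R_{k,L}(D)}L,\qquad \kappa(D)=\inf\{k\ge0:R_k(D)=R(D)\}.$$

Thus $\kappa(D)=\infty$ means that, for each $k$, the loss against joint coding grows linearly in $L$.

The GFSC information sum-rate is the minimum of $\sum_\ell I(X_\ell^{\ell+k};U_\ell\mid U_1^{\ell-1})$ under the distortion constraints. Here $U_\ell$ is drawn from $(X_\ell^{\ell+k},U_1^{\ell-1})$, $Y_\ell$ is a function of $U_1^\ell$, and indices are truncated at $L$. This quantity also lower-bounds the operational GFSC sum-rate (Cai, Chen and Khisti, 2026).

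**Lemma 2.3 (Relation to GFSC).** The GFSC information sum-rate is at least $R_{k,L}(D)$, with equality if $k\ge K$.

*Proof.* The sum equals $I(X_1^L;U_1^L)\ge I(X_1^L;Y_1^L)$, and $Y$ has delay $k$. Conversely, given a channel $P$ with delay $k\ge K$, draw $U_\ell=Y_\ell$ from $P(y_\ell\mid y_1^{\ell-1},x_\ell^{\ell+k})$. By induction and the Markov property, the law of $(Y_1^\ell,X_\ell^{\ell+k})$ is unchanged. So the distortions are unchanged, and the sum is at most the mutual information under $P$. ∎

## 3 Limits of Finite Delay

### 3.1 Binary and symmetric sources

**Theorem 3.1 (Delay dichotomy).** Let $X$ be a positive Markov source of order $K$. Assume one of the following:

- (a) $|\mathcal X|=2$.
- (b) $d$ is Hamming distortion, and $p$ is invariant under a transitive group of permutations of $\mathcal X$.

Then, for every $0<D<D_{\max}$,
$$\kappa(D)=\begin{cases}K,&R(D)=R^{\mathrm{SLB}}(D),\\ \infty,&R(D)>R^{\mathrm{SLB}}(D).\end{cases}$$

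*Proof.* See Appendix B.

**Corollary 3.2 (Binary symmetric Markov source).** In the setting of Theorem 2.1, $\kappa(D)=1$ for $0<D\le D_c$, and $\kappa(D)=\infty$ for $D_c<D<1/2$.

**Remark 3.1 (Size of the region).** For $\alpha=0.1$ we have $D_c\approx0.0031$. Above this value, no choice of auxiliary variables and no fixed lookahead attains the joint-coding rate.

### 3.2 Sources with a forbidden transition

A *golden-mean source* is a stationary first-order binary chain with $p(1|1)=0$ and $0<p(1|0)<1$.

**Theorem 3.3 (Necessity of positivity).** For every golden-mean source under Hamming distortion, $\kappa(D)=\infty$ for all $0<D<D_{\max}$.

*Proof.* See Appendix C.

### 3.3 Larger alphabets

**Theorem 3.4 (Every finite delay occurs).** For every $m\ge2$, there are a positive first-order source on $\{0,\dots,8m+7\}$ and a distortion level $D$ such that $\kappa(D)=m$ under $d(x,y)=|x-y|$.

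*Proof.* See Appendix D.

## 4 Related Work

**Delayed sequential coding.** Information rates with limited anticipation go back to Gorbunov and Pinsker (1973), with Gaussian small-distortion asymptotics in Pinsker and Gorbunov (1987). Stavrou, Kourtellaris and Charalambous (2014) treat zero delay for the binary symmetric Markov source.

The closest works are Ma and Ishwar (2011), who also note the matching phenomenon for Bernoulli-Markov sources, and Cai, Chen and Khisti (2026). Both give sufficient conditions for matching. The achievability part of Theorem 3.1 follows Ma and Ishwar's idea, and Lemma 2.3 is a reduction in the style of Witsenhausen (1979). What is new here is the converse for all finite delays, together with Theorems 3.3 and 3.4.

**Rate-distortion theory of Markov sources.** Gray (1970, 1971) established tightness of the Shannon lower bound at small distortion. Krishnamachari (2026) describes how reconstruction words leave the optimal support for short binary blocks. We use the optimality conditions in Berger (1971), the block bound of Wyner and Ziv (1971), a coboundary criterion of Lin and Sine (1983), and standard entropy and uniqueness arguments for Gibbs measures (Georgii, 2011). The measure in Appendix C is due to Shearer (1985).

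## 5 Conclusion

For positive binary and symmetric Markov sources, a finite delay matches joint coding exactly where the Shannon lower bound is tight, and the Markov order is then the delay required. Without positivity, the region can be empty. Without the alphabet or symmetry assumption, intermediate delays appear. Appendix E lists what remains open.

## Appendix A: Structure of Optimal Stationary Channels

Throughout, the source is positive or golden-mean. Let $\Omega$ be its support and $\Omega_n$ its set of words of length $n$.

### A.1 Stationary reduction

Fix $s>0$ and put $T(x|y)=w(x)e^{-sd(x,y)}$, with $w$ chosen so that $\sum_xT(x|y)=1$. For binary alphabets and for Hamming distortion, direct computation shows that $w>0$, that $T$ is invertible, and that **all off-diagonal entries of $T^{-1}$ are strictly negative**. Absolute error is handled in Appendix D. We also write $T$ for its tensor powers.

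For a joint law $P_n$ with marginals $p_n$ and $q_n$, define
$$\Psi(P_n)=\mathrm{KL}(P_n\|q_nT)=I(X_1^n;Y_1^n)+s\sum_i\mathbb E\,d(X_i,Y_i)-H(X_1^n)-n\,\mathbb E\log w(X_0).$$
Here $q_nT$ is the joint law $q_n(y)T(x|y)$, whose $x$-marginal we denote by $Tq_n$. The functional $\Psi$ is nonnegative. It equals $-H(X_1^n|Y_1^n)$ plus a linear additive term, so it is continuous, convex and superadditive over blocks.

Let $\varphi_n$ be the minimum of $\Psi$ over channels. Classically (Berger, 1971), $\varphi_n=\min_q\mathrm{KL}(p_n\|Tq)$. A law $q$ attains this minimum if and only if $\lambda=p_n/Tq$ satisfies
$$\sum_x\lambda(x)T(x|y)\le1\quad\text{for all }y,\text{ with equality when }q(y)>0.\tag{1}$$
The joint law $\lambda(x)T(x|y)q(y)$ then minimizes $\Psi$.

Put $\varphi=\lim\varphi_n/n$ and $C=K\log|\mathcal X|$. Then
$$\min_{D'}\{R(D')+sD'\}=h+\mathbb E\log w(X_0)+\varphi,\tag{2}$$
$$n\varphi-C\le\varphi_n\le n\varphi.\tag{3}$$
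The upper bound in (3) is superadditivity. The lower bound follows because $\min\{I+s\sum\mathbb E d\}$ is subadditive and $H(X_1^n)\le nh+C$.

We say that $s$ *supports* $D$ if $D$ attains the minimum in (2). Every $0<D<D_{\max}$ is supported by some $s>0$, because $R$ is convex and $R(D)>0=R(D_{\max})$. To see that $R(D)>0$, keep every $m$-th frame and average over offsets. This gives $mR(D)\ge R^{(1)}(D)-I(X_0;X_{\le-m})$, which is positive for large $m$.

An *optimal pair* is a stationary process $(X,Y)$ with $X\sim p$ and $\Psi(P_n)\le n\varphi$ for all $n$. It has *delay $k$* if $Y_{\le0}\to X_{\le k}\to X$.

**Lemma A.1 (Stationary reduction).**

1. If channels with delay $k$ satisfy $\Psi(P_L)\le L\varphi+o(L)$ along a sequence of horizons, then an optimal pair with delay $k$ exists. This applies when $s$ supports $D$ and $R_k(D)=R(D)$, and the pair then has distortion at most $D$. In case (b), it can be taken invariant under the group.
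2. If an optimal pair has delay $k\ge K$ and distortion $D$, then $s$ supports $D$ and $R_k(D)=R(D)$.

*Proof.* **Part 1.** Average $P_L$ over shifts and take a weak limit point, which is stationary. Apply superadditivity to the $n$ tilings of $[1,L]$ by windows of length $n$. The average of $\Psi$ over these windows is then at most $n\varphi+o(1)$. Convexity and continuity give optimality of the limit.

Delay $k$ is expressed by the linear identities
$$P(y_{-n}^0,x_{-n}^m)=P(y_{-n}^0,x_{-n}^k)\,p(x_{k+1}^m\mid x_{-n}^k),\qquad n\ge K,\ m>k.$$
They hold in every window, hence in the limit. Averaging over the group preserves all these properties.

**Part 2.** The restriction of the pair to $[1,L]$ has delay $k$. By (2), it satisfies $I/L+sD\le\min_{D'}\{R(D')+sD'\}+o(1)$. Since $R(D)\le R_k(D)$, both claims follow. ∎

### A.2 Local optimality conditions

Write $x\sim x'$ if $x,x'\in\Omega$ differ at finitely many sites. Such sequences are connected by single-site changes within $\Omega$; in the golden-mean case, pass through zeros. The ratio $p(x')/p(x)$ denotes the corresponding finite ratio of transition probabilities.

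Finite changes preserve null sets. We discard each null set together with its shifts and finite changes, and statements about $x$ hold almost surely.

We use the following standard **zero-one law**. A function unchanged by finite changes at sites $<-r$ depends only on $x_{\ge-r}$, and a function unchanged by all finite changes is constant. Indeed, the former is a function of $(X_{<-N},X_{\ge-r})$ for every $N$. For local $g$, the Markov convergence theorem gives $\mathbb E[g\mid X_{<-N},X_{\ge-r}]\to\mathbb E[g\mid X_{\ge-r}]$, and local functions are dense in $L^1$. The second statement is proved in the same way.

**Lemma A.2 (Tilting).** For an optimal pair, let $P_x$ be the law of $Y$ given $X=x$. For $x'\sim x$,
$$\rho(x,x')\,P_{x'}(dy)=\prod_i\frac{T(x_i'|y_i)}{T(x_i|y_i)}\,P_x(dy),\tag{4}$$
where $\rho(x,x')$ is the normalizing constant. Equivalently, given $Y=y$, the probability ratio of $x'$ to $x$ is
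$$\gamma(x,x')\prod_i\frac{T(x_i'|y_i)}{T(x_i|y_i)},\qquad\text{where }\gamma(x,x')=\frac{p(x')}{p(x)\rho(x,x')}.\tag{5}$$

Suppose in addition that, for a fixed positive function $\lambda$ on $\mathcal X^{m+1}$ and all $n>m$, the product $\prod_i\lambda(x_i^{i+m})$ equals $p_n/Tq$ for a law $q$ satisfying (1). Then $\gamma(x,x')=\prod_i\lambda(x_i'^{\,i+m})/\lambda(x_i^{i+m})$.

*Proof.* **Step 1. Reference measure.** Let $q_n$ be the law of $Y_1^n$. Put $\lambda_n=p_n/Tq_n$ and $\tilde P_n(x,y)=\lambda_n(x)T(x|y)q_n(y)$. This is a probability law, and $\mathbb E\log\lambda_n\ge\varphi_n$. By (3),
$$\mathrm{KL}(P_n\|\tilde P_n)=\Psi(P_n)-\mathbb E\log\lambda_n\le C.$$

**Step 2. Bounded ratios.** Changing one letter of $x$ within $\Omega_n$ changes each of $p_n$, $T$ and $Tq_n$ by a bounded factor. Hence it changes $\tilde P_n(x,y)$ by a factor at most $B$, independent of $n$.

Fix $m\ge1$. Let $\mathcal Q$ be the closed convex set of laws on $\Omega_{2m+1}\times\mathcal X^{2m+1}$ that obey this bound for admissible changes of the central source letter. Split $n=N(2m+1)$ sites into $N$ blocks. Under $\tilde P_n$, the conditional law of each block given the earlier blocks lies in $\mathcal Q$. By the chain rule and convexity, $P_{2m+1}$ is within divergence $C/N$ of $\mathcal Q$. Letting $N\to\infty$ gives $P_{2m+1}\in\mathcal Q$.

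Fix a letter $a$. Let $\theta$ overwrite $x_0$ by $a$ when the result lies in $\Omega$, and do nothing otherwise. We have shown that $P\circ\theta^{-1}\le B'P$ for a constant $B'$.

**Step 3. A coboundary.** Let $\sigma$ be the shift, and put
$$f=\log P(X_0\mid X_{<0},Y)-\log T(X_0|Y_0),\qquad S_nf=\sum_{j=1}^nf\circ\sigma^j.$$
The chain rule for conditional entropy gives $\mathbb Ef=\lim\Psi(P_n)/n\le\varphi$. Moreover,
$$S_nf-\log\lambda_n(X_1^n)=\log\frac{P(X_1^n\mid X_{\le0},Y)}{P(X_1^n\mid Y_1^n)}+\log\frac{P_n}{\tilde P_n}.$$
The left side has mean at most $C$. Each term $W$ on the right satisfies $\mathbb Ee^{-W}\le1$, so its negative part has mean at most one. Therefore
$$\|S_nf-\log\lambda_n\|_1\le C+4.\tag{6}$$

Put $\bar f=\mathbb E[f|X]$ and $g=f-\bar f$. Since $\lambda_n$ is a function of $X$, (6) shows that $S_ng$ is bounded in $L^1$. It follows that $g=u-u\circ\sigma$ for some $u\in L^1$.

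We recall the proof of this criterion. The functions $u_N=N^{-1}\sum_{n=1}^N\sum_{j=0}^{n-1}g\circ\sigma^j$ are bounded in $L^1$, and $u_N-u_N\circ\sigma=g-S_Ng/N$. Pass to a subsequence on which $S_Ng/N\to0$ almost surely. By Komlós' theorem, an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable function. This limit is the required $u$.

**Step 4. Changing one letter.** Consider
$$\Delta_N=\sum_{|j|\le N}\big(f\circ\sigma^j\circ\theta-f\circ\sigma^j\big).$$
Where the letter $a$ is admissible, the chain rule, Step 2 and martingale convergence give
$$\Delta_N\longrightarrow\log\frac{P(X_0=a\mid X_{\ne0},Y)}{P(X_0\mid X_{\ne0},Y)}-\log\frac{T(a|Y_0)}{T(X_0|Y_0)}.$$

On the other hand, $\Delta_N$ equals the same sum for $\bar f$, plus two terms of the form $\pm(u\circ\sigma^j\circ\theta-u\circ\sigma^j)$ with $|j|\ge N$. These terms tend to zero in $L^1$. They vanish for large $N$ when $u$ is local, and Step 2 permits $L^1$ approximation of $u$ by local functions.

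The limit is therefore a function of $X$ alone. This proves (5) for single-site changes. Bayes' rule gives (4), and composition gives all finite changes.

For the last assertion, take $\lambda_n=\prod_i\lambda(x_i^{i+m})$ in Step 3. By (1), $\tilde P_n$ has mass at most one and $\mathbb E\log\lambda_n=\varphi_n$, so (6) still holds. We may then use $\bar f=\log\lambda(X_0^m)$ in Step 4. ∎

Two consequences of (4) will be used repeatedly. First, $\rho(x,x'')=\rho(x,x')\rho(x',x'')$. Second, by the zero-one law, any event of positive probability determined by $Y$ has positive $P_x$-probability for almost every $x$.

**Lemma A.3 (Locality).** Suppose the values of $\rho$ for changes at site $0$ depend only on $x_{\le j}$, where $j\ge0$. Then they depend only on $x_{-r}^r$, where $r=\max\{j,1\}$. For a pair with delay $k$, the hypothesis holds with $j=k$.

*Proof.* Change sites $0$ and $i<-r$ in either order. By stationarity, the factor for the change at $i$ does not depend on $x_0$. The multiplication rule shows that the factor at $0$ does not depend on $x_i$. Now apply the zero-one law. The last claim holds because the factor at $0$ is determined by $x_0$, $x_0'$ and the law of $Y_0$ under $P_x$. ∎

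Let $\Sigma\subseteq\mathcal X^{\mathbb Z}$ be the closed support of $Y$.

**Lemma A.4 (Complementary slackness).** Consider an optimal pair with finite delay. For every $y\in\mathcal X^{\mathbb Z}$, there is a unique law $\mu_y$ on $\Omega$ with ratios (5). If $y\in\Sigma$ and $y'$ differs from $y$ at finitely many sites, then
$$c(y,y'):=\mathbb E_{\mu_y}\prod_i\frac{T(X_i|y_i')}{T(X_i|y_i)}\le1,\tag{7}$$
with equality if $y'\in\Sigma$.

*Proof.* **Step 1. Uniqueness.** By Lemma A.3, the single-site ratios in (5) have finite range and are uniformly bounded above and below. Existence follows by compactness.

Changing the boundary condition of an interval changes the probability of an interior word by at most a fixed factor. To see this, set the two end letters to $0$, which costs a bounded factor, and note that only boundedly many single-site ratios involve the boundary. Hence any two solutions satisfy $\mu\ge\epsilon\nu$ for a fixed $\epsilon>0$.

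If $\mu\ne\nu$, let $\epsilon_*<1$ be the largest constant with $\mu\ge\epsilon_*\nu$. Then $(\mu-\epsilon_*\nu)/(1-\epsilon_*)$ is a solution, so it dominates $\epsilon\nu$. This contradicts maximality.

Uniqueness shows that $\mu_y$ is weakly continuous in $y$ and is the conditional law of $X$ given $Y=y$. It also shows that reweighting $\mu_y$ by the product in (7) gives $\mu_{y'}$. Thus $c(y,y')c(y',y)=1$, and only the inequality remains to be proved.

**Step 2. Perturbation.** Fix words $v,v'$ of length $\ell$, and split $Y_1^{N\ell}$ into $N$ blocks. Independently replace each block equal to $v$ by $v'$ with probability $\epsilon$. Call the resulting law $q'$. Data processing gives
$$\varphi_{N\ell}\le\mathrm{KL}(p_{N\ell}\|Tq')\le\Psi(P_{N\ell})-N\,\mathbb E\left[\mathbf 1_{\{Y_1^\ell=v\}}\log\left(1-\epsilon+\epsilon\frac{T(X_1^\ell|v')}{T(X_1^\ell|v)}\right)\right].$$
By (3), the expectation is at most $C/N$ for every $N$, so it is nonpositive. Divide by $\epsilon$ and let $\epsilon\downarrow0$. Whenever $v$ has positive probability,
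$$\mathbb E\big[T(X_1^\ell|v')/T(X_1^\ell|v)\,\big|\,Y_1^\ell=v\big]\le1.$$
Take $v,v'$ to be the restrictions of $y,y'$ to $[-n,n]$, and let $n\to\infty$. Continuity gives (7). ∎

## Appendix B: Binary and Symmetric Sources

### B.1 Proof of Theorem 3.1

**Step 1. Achievability.** Suppose $R(D)=R^{\mathrm{SLB}}(D)$, and let $-s$ be a supporting slope of $R^{(1)}$ at $D$. The optimal single-letter channel uses all letters: in case (a) because its rate is positive, and in case (b) by symmetry. By (1) and invertibility, its backward channel is $T$, and $\varphi_1=0$.

Since $R\ge R^{\mathrm{SLB}}$ with equality at $D$, formula (2) gives $\varphi=\varphi_1=0$. By (3), $p_L=Tq_L$ for a probability law $q_L$.

Under the joint law $q_LT$, each frame has the optimal single-letter law. The mutual information is $H(X_1^L)-LH(X_0)+LR^{(1)}(D)$, which is $LR(D)+O(1)$. Writing $Z=Tq_L$, we have
$$P(y_1^\ell\mid x)=T(x_1^\ell|y_1^\ell)\sum_{v\in\mathcal X^\ell}T^{-1}(y_1^\ell,v)\,\frac{Z(v,x_{\ell+1}^L)}{Z(x)}.\tag{8}$$
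Here $Z=p_L$, so the right side depends only on $x_1^{\ell+K}$. Thus $\kappa(D)\le K$.

For the converse, suppose $R_k(D)=R(D)$ for some finite $k$. Choose $s$ supporting $D$, and take the optimal pair from Lemma A.1.

**Step 2. Every reconstruction word occurs.** Suppose $\Sigma\ne\mathcal X^{\mathbb Z}$. Let $\mathcal B$ be the set of letters $b$ for which some word $u_b$, possibly empty, has positive probability while $u_bb$ has probability zero. A shortest missing word shows that $\mathcal B\ne\emptyset$. In case (b), symmetry gives $\mathcal B=\mathcal X$. In both cases,
$$|\mathcal B|\ge|\mathcal X|-1.$$

Let $E_b$ be the event that $Y_{\le-1}$ ends with $u_b$. Let $x^a$ be $x$ with $x_0$ replaced by $a$. For any event $E$ determined by $Y$, (4) gives
$$\rho(x,x^a)P_{x^a}(E)=\sum_{b'}T(a|b')\frac{P_x(E,Y_0=b')}{T(x_0|b')}.$$
Inverting $T$ yields
$$\sum_aT^{-1}(b,a)\,P_{x^a}(E)\,\rho(x,x^a)=\frac{P_x(E,Y_0=b)}{T(x_0|b)}.\tag{9}$$
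For $E=E_b$, the right side vanishes:
$$\sum_aT^{-1}(b,a)\,P_{x^a}(E_b)\,\rho(x,x^a)=0,\qquad b\in\mathcal B.\tag{10}$$
All the numbers $P_{x^a}(E_b)$ are positive. Let $j\ge0$ be the least delay of this pair.

*Case $j=0$.* Then $P_{x^a}(E_b)$ does not depend on $a$ and cancels from (10). Comparing with (9) for the sure event gives $P_x(Y_0=b)=0$ for all $b\in\mathcal B$. So $Y$ is constant, which contradicts $D<D_{\max}$.

*Case $j\ge1$.* The coefficients of the linear system (10) depend only on $x_{\le j-1}$. In row $b$, every coefficient with $a\ne b$ is strictly negative.

This system has at most one positive solution up to scale. Suppose $\nu,\nu'$ are nonproportional positive solutions. The ratio $\nu'/\nu$ has its maximum and minimum at different letters, at least one of which lies in $\mathcal B$. Exchanging $\nu$ and $\nu'$ if necessary, assume the maximum $M$ occurs at $b\in\mathcal B$. Then $M\nu-\nu'$ is nonnegative, nonzero and zero at $b$. Row $b$ applied to it is strictly negative, a contradiction.

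Since $\rho(x,x)=1$, it follows that $\rho(x,x^a)$ depends only on $x_{\le j-1}$. By stationarity and the multiplication rule, the same holds for every change $x'$ supported in $[-N,0]$. But
$$\rho(x,x')=\sum_yT(x_{-N}'^{\,0}|y)\,\frac{P_x(Y_{-N}^0=y)}{T(x_{-N}^0|y)}.\tag{11}$$
Inverting $T$ shows that the law of $Y_{-N}^0$ under $P_x$ depends only on $x_{\le j-1}$, for every $N$. The pair thus has delay $j-1$, contradicting minimality.

Hence $\Sigma=\mathcal X^{\mathbb Z}$.

**Step 3. The Shannon lower bound is tight.** Equality now holds in (7) for all $y$ and $y'$. For every $v\in\mathcal X^n$,
$$\sum_x\frac{\mu_y(X_1^n=x)}{T(x|y_1^n)}\,T(x|v)=1=\sum_xT(x|v).$$
By invertibility, $\mu_y(X_1^n=x)=T(x|y_1^n)$. Therefore $\Psi(P_n)=0$ and $\varphi=0$. Since $\varphi_1\ge0$, formula (2) gives
$$R(D)=h+\mathbb E\log w(X_0)-sD\le h-H(X_0)+R^{(1)}(D).$$
So the Shannon lower bound is tight.

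**Step 4. The delay is at least $K$.** Step 3 also gives $\gamma\equiv1$. Hence $p(x^a)/p(x)=\rho(x,x^a)$ depends only on $x_{\le k}$.

If $K\ge1$, the only factor of this ratio that can involve $x_K$ is
$$p(x_K\mid a,x_1^{K-1})\big/p(x_K\mid x_0,x_1^{K-1}).$$
Because the order is exactly $K$, the numerator and denominator are distinct probability vectors for some choice of $a$ and $x_0^{K-1}$. Their ratio then depends on $x_K$. Thus $k\ge K$. ∎

### B.2 Proof of Corollary 3.2

By Theorems 2.1 and 3.1, it suffices to recall why the bound is strict above $D_c$. If it were tight, Step 1 would give $T^{-1}p_n\ge0$ for all $n$, where $T$ is the binary symmetric channel with crossover $D$. At the alternating word of length $n$, this vector equals
$$\tfrac12\,\mathbf 1^\top V(AV)^{n-1}\mathbf 1,\qquad V=\frac{\operatorname{diag}(1-D,-D)}{1-2D},\qquad A=\begin{pmatrix}\alpha&1-\alpha\\1-\alpha&\alpha\end{pmatrix}.$$
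The matrix $AV$ has trace $\alpha$ and determinant $(1-2\alpha)D(1-D)/(1-2D)^2$. Its eigenvalues are nonreal when $D>D_c$. The sequence starts at $1/2$, so it must take negative values. ∎

## Appendix C: Sources with a Forbidden Transition

Here $T$ is a binary symmetric channel with crossover $0<\delta<1/2$. Put
$$\Lambda(b)=\frac{T(1|b)}{T(0|b)}=\frac{T(b|1)}{T(b|0)}.$$
Call a set of sites *separated* if no two of its elements are adjacent.

**Lemma C.1 (Shearer's measure).** Fix $z$ with $\pi:=(z-\Lambda(0))/(\Lambda(1)-\Lambda(0))>0$. Suppose that on arbitrarily long intervals there are random words $V$, without adjacent ones, satisfying
$$\mathbb E\prod_{i\in J}\Lambda(V_i)=z^{|J|}\quad\text{for all separated }J.$$
Then every word without adjacent ones has positive probability, at every position where it fits. Moreover,
$$\Pr(0^n)=Q_n,\qquad\Pr(0^m10^n)=\pi Q_{m-1}Q_{n-1},$$
where $Q_{-1}=Q_0=1$ and $Q_n=Q_{n-1}-\pi Q_{n-2}$.

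*Proof.* Since $\Lambda$ is affine, the hypothesis says that $\Pr(V_i=1\ \forall i\in J)=\pi^{|J|}$ for separated $J$. This probability is zero for other $J$.

Inclusion-exclusion gives $\Pr(0^n)=Q_n$. More generally, an admissible word with $t$ ones has probability $\pi^t\prod Q_\ell$. The product runs over the lengths of the zero runs that remain after deleting the ones and their neighbors.

All $Q_n$ are therefore nonnegative. A first zero $Q_n=0$ would give $Q_{n+1}<0$, so all are positive. ∎

### Proof of Theorem 3.3

Suppose $\kappa(D)<\infty$, and take the optimal pair from Lemma A.1. Since $D<D_{\max}$, both letters occur in $Y$.

**Step 1. $\Sigma\subseteq\Omega$.** Let $y\in\Sigma$ have $y_i=1$. Applying (7) to the change of $y_i$ to $0$ gives $\mathbb E_{\mu_y}[1/\Lambda(X_i)]\le1$, that is, $\mu_y(X_i=0)\le\delta$. Two adjacent ones in $y$ would give $X$ two adjacent ones with probability at least $1-2\delta>0$, which is impossible.

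**Step 2. $\Sigma=\Omega$.** Otherwise, take a shortest word of $\Omega$ that has probability zero for $Y$. Its length is at least two. It cannot end in $10$, because a one is always followed by a zero. So it has the form $u0b$, where $u0$ has positive probability.

For $x$ with $x_{-1}=x_0=x_1=0$, let $x^+$ be $x$ with $x_0$ changed to $1$, and put $\rho^+(x)=\rho(x,x^+)$. Let $j\ge1$ be least such that $\rho^+$ depends only on $x_{\le j}$. It is finite by Lemma A.3.

*Claim.* On $\{x_{\ell+1}=0\}$, the law of $Y_{\le\ell}$ under $P_x$ depends only on $x_{\le\ell+j}$.

To prove this, choose an arbitrarily large $N$ with $x_{-N-1}=0$. Any admissible word can be substituted on $[-N,\ell]$, and the resulting $\rho(x,x')$ depends only on $x_{\le\ell+j}$. By Step 1, the analogue of (11) involves only the submatrix of $T$ indexed by admissible words in both rows and columns. This is a principal submatrix of a positive definite matrix, so it is invertible. The claim follows.

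Suppose $j\ge2$, and let $E$ be the event that $Y_{\le-2}$ ends with $u$. For $x$ as above, the claim shows that
$$P_x(E),\qquad P_{x^+}(E),\qquad P_x(E,Y_{-1}=0)$$
depend only on $x_{\le j-1}$. So does $P_x(E,Y_0=1)$, which equals zero if $b=1$ and equals $P_x(E,Y_{-1}=0)$ if $b=0$. By (4),
$$\rho^+(x)P_{x^+}(E)=\Lambda(0)P_x(E)+\big(\Lambda(1)-\Lambda(0)\big)P_x(E,Y_0=1).$$
Since $P_{x^+}(E)>0$, the function $\rho^+$ depends only on $x_{\le j-1}$. This contradicts minimality.

Thus $j=1$, and Lemma A.3 shows that $\rho^+$ is a constant $z$. If $x$ vanishes on $[-N-1,N+1]$, then (4) and the multiplication rule give
$$\mathbb E_{P_x}\prod_{i\in J}\Lambda(Y_i)=z^{|J|}\quad\text{for separated }J\subseteq[-N,N].$$
Here $\pi=P_x(Y_0=1)>0$. Such $x$ have positive probability for every $N$. By Lemma C.1, every word of $\Omega$ occurs in $Y$, a contradiction.

**Step 3. The conditional law has infinite range.** Let $y$ be the all-zero sequence. By Step 2, equality holds in (7) whenever $y'$ is the indicator of a finite separated set. So $\mu_y$ satisfies Lemma C.1 with $z=1$, which gives $\pi=\delta$.

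The ratios (5) have finite range. Hence
$$\frac{\mu_y(0^m10^n)}{\mu_y(0^{m+n+1})}=\frac{\delta Q_{m-1}Q_{n-1}}{Q_{m+n+1}}$$
is constant for all large $m$ and $n$. Put $t_n=Q_n/Q_{n-1}$. Increasing $n$ or $m$ by one shows that $t_n=t_{m+n+2}=t_m$, so $(t_n)$ is eventually constant.

The recursion $t_n=1-\delta/t_{n-1}$ is injective, so the sequence must be constant from the start. But $t_0=1$ and $t_1=1-\delta$. ∎

## Appendix D: Larger Alphabets

We prove Theorem 3.4. The source is designed so that the first reconstruction words to lose their probability have length $m+1$ and cannot overlap.

**Step 1. Construction.** Let $M=8m+8$. For $0\le j\le m$, define
$$\mathcal C_j=\{8j+3,8j+4\},\qquad\mathcal N_j=\{8j+2,\dots,8j+5\},\qquad\mathcal N_j^+=\{8j+1,\dots,8j+6\}.$$
Let $\mathcal C$, $\mathcal N$ and $\mathcal N^+$ be the corresponding products over $j=0,\dots,m$. The sets $\mathcal N_j^+$ are disjoint, so two occurrences of words from $\mathcal N^+$ cannot overlap.

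Put $v_j=\mathbf 1_{\{8j+3\}}-\mathbf 1_{\{8j+4\}}$. For $0<\eta<1$, let
$$p(x'|x)=\frac1M\Big(1+\eta\sum_{j=0}^{m-1}v_j(x)v_{j+1}(x')\Big).$$
This is a positive first-order chain with uniform marginal.

Take $e^{-s}=1/5$. Then $w=5/6$ at the two end letters and $w=2/3$ elsewhere. The matrix $T$ is invertible, and its inverse is tridiagonal. Set $\beta=5/16$, $\beta_1=1+\beta$ and $\beta_3=1+3\beta$. For $g$ vanishing at the end letters,
$$T^{-1}g(y)=(1+2\beta)g(y)-\beta g(y-1)-\beta g(y+1).$$
The vector $T^{-1}\mathbf 1$ is positive and equals one on every $\mathcal N_j$. The vectors $T^{-1}v_j$ and $T^{-1}v_j^2$ are supported on $\mathcal N_j$, where they equal
$$F=(-\beta,\beta_3,-\beta_3,\beta),\qquad G=(-\beta,\beta_1,\beta_1,-\beta),$$
respectively.

**Step 2. The first vanishing words.** Put $r_n=T^{-1}p_n$. A *chain* of a word is a maximal consecutive substring whose letters lie successively in $\mathcal N_j,\mathcal N_{j+1},\dots,\mathcal N_{j'}$.

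Expand the product of transition probabilities and apply $T^{-1}$. This expresses $M^nr_n(y)$ as a product of positive factors for letters outside $\bigcup_j\mathcal N_j$, and one factor for each chain.

To compute the factor of a chain $y_0,\dots,y_\ell$, let $A_i$ be the factor of its first $i$ letters. Let $B_i$ be the weight of the terms that use the edge into position $i$. Then $A_0=1$, $B_0=0$, and
$$A_{i+1}=A_i+B_iF(y_i),\qquad B_{i+1}=\eta\big(A_iF(y_i)+B_iG(y_i)\big).$$
With $z_i=B_i/A_i$, the chain factor is
$$\prod_{i=1}^\ell\big(1+z_iF(y_i)\big),\qquad z_0=0,\qquad z_{i+1}=\eta\,\frac{F(y_i)+z_iG(y_i)}{1+z_iF(y_i)}.$$

Define
$$\xi_0=0,\qquad\xi_{i+1}=\eta\,\frac{\beta_3-\beta_1\xi_i}{1-\beta_3\xi_i}.$$
This map is strictly increasing on $[0,1/\beta_3)$, since $\beta_3^2>\beta_1$, and it diverges at the right endpoint. While defined, the $\xi_i$ increase strictly with $i$ and, for $i\ge1$, with $\eta$. Since $\xi_1=\eta\beta_3$, there is $\eta_0\in(0,1)$ at which
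$$0<\xi_1<\dots<\xi_m=1/\beta_3.$$

At $\eta_0$, induction gives $|z_i|\le\xi_i$. For $y_i\in\bigcup_j\mathcal C_j$, this follows from monotonicity of the map. For the other letters,
$$|z_{i+1}|\le\frac{2\eta\beta}{1-\beta}<\xi_1.$$
Consequently, every chain of length at most $m$ has a positive factor. Also $r_{m+1}\ge0$, and all its zeros lie in $\mathcal C$.

The word of $\mathcal C$ on which the signs of $F$ alternate attains $|z_i|=\xi_i$, and its last factor is $1-\beta_3\xi_m$. It is therefore a zero of $r_{m+1}$ at $\eta_0$, and has a negative value for $\eta$ slightly larger.

**Step 3. One block.** Let $q^*$ minimize $\mathrm{KL}(p_{m+1}\|Tq)$. It is unique by strict convexity, and hence continuous in $\eta$. At $\eta_0$ it equals $r_{m+1}$.

Fix $\eta>\eta_0$ close enough that $q^*>0$ outside $\mathcal C$, all short chains keep positive factors, and $r_{m+1}$ has a negative entry. Put
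$$\lambda=p_{m+1}/Tq^*,\qquad\tau(y)=1-\sum_x\lambda(x)T(x|y).$$
By (1), $0\le\tau<1$, $\tau q^*=0$, and $\tau$ is supported in $\mathcal C$. Since
$$\lambda(x)=1-\sum_y\tau(y)T^{-1}(y,x),$$
we have $\lambda=1$ outside $\mathcal N$. We also have $\lambda\not\equiv1$, because $r_{m+1}$ has a negative entry.

It follows that $Tq^*-p_{m+1}$ is supported in $\mathcal N$, and $q^*-r_{m+1}$ is supported in $\mathcal N^+$.

**Step 4. Every horizon.** Define
$$\lambda_n(x)=\prod_i\lambda(x_i^{i+m}),\qquad Z_n=p_n/\lambda_n,\qquad q_n=T^{-1}Z_n.$$
Expand $\lambda_n$ in products of $\lambda-1$. Only families of disjoint windows contribute, and so
$$\sum_x\lambda_n(x)T(x|y)=\prod_i\big(1-\tau(y_i^{i+m})\big)\le1.\tag{12}$$

Transitions into $\mathcal N_0$ and out of $\mathcal N_m$ have probability $1/M$. Expanding $1/\lambda_n$ therefore writes $Z_n$ as a sum over families of disjoint windows. Each term is a tensor product, with $Tq^*-p_{m+1}$ on the chosen windows and the source law on each remaining segment.

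Apply $T^{-1}$. No chain crosses either end of an occurrence of $\mathcal N^+$, so the sum factors:
$$q_n(y)=\prod_{\text{occurrences of }\mathcal N^+}q^*(\text{occurrence})\prod_{\text{remaining segments}}r(\text{segment}).$$
The remaining segments contain only short chains. Thus $q_n\ge0$, and (12) equals one wherever $q_n>0$. This also gives $\sum_yq_n(y)=\sum_x\lambda_n(x)Z_n(x)=1$. Hence $q_n$ satisfies (1).

**Step 5. The least delay.** The corresponding channel has $\Psi=\varphi_n\le n\varphi$. By (8) with $Z=Z_n$, it has delay $m$. Lemma A.1 gives an optimal pair with delay $m$. If $D$ is its distortion, then $s$ supports $D$ and $\kappa(D)\le m$.

Suppose $\kappa(D)\le m-1$. Lemma A.1 then gives an optimal pair with delay $m-1$ at the same $s$. Let $x_0\in\mathcal N_0$, and let $x'$ be $x$ with $x_0$ replaced by the letter $0$. The last assertion of Lemma A.2 gives $\gamma(x,x')=1/\lambda(x_0^m)$, so
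$$\rho(x,x')=\lambda(x_0^m)\,\frac{p(x')}{p(x)}.$$
The source ratio involves only $x_{-1},x_0,x_1$. Choose $x_0^m$ with $\lambda(x_0^m)\ne1$. Replacing $x_m$ by $0$ changes this value to one. Since $m\ge2$, it follows that $\rho(x,x')$ depends on $x_m$, contradicting Lemma A.3. Therefore $\kappa(D)=m$. ∎

## Appendix E: Limitations

The lower bounds come from compactness. They give $R_k(D)-R(D)>0$ for each finite $k$, but no rate of decay in $k$.

We treat stationary sources with a common distortion target for all frames. Unequal targets and time-varying sources are not covered.

For general alphabets without symmetry, Theorem 3.4 rules out the dichotomy but does not replace it with a classification. Its alphabet grows linearly with $m$. We do not know whether first-order sources on one fixed alphabet can have arbitrarily large finite optimal delays.
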